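# How Far Can a Meta-Model Be Trusted? Upper and Lower Bounds for Model-Based Meta-RL with Observed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiraoka et al. (2021) bound the return discrepancy of a history-conditioned model in meta-reinforcement learning by $O(\epsilon H^2)$, where $\epsilon$ is the one-step total variation error and $H$ is the horizon. We study how far this guarantee can be improved. In total variation its order is optimal. We then suppose that rewards are observed and that every predicted probability has relative error at most $\epsilon$, and we find three regimes.

1. If the task is fixed and the policy mixes in bounded time in each task, the worst-case discrepancy over all task priors is $\Theta(\min\{H,\epsilon H\ln H\})$. Rollouts remain reliable for exponentially many steps in $1/\epsilon$.
2. If the task may also be redrawn at a rate of at most $1/H$, the reliable horizon falls to $\epsilon^{-3}$, up to logarithmic factors.
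3. If the policy is optimized in the model, the reliable horizon is $\epsilon^{-2}$, even for two fixed bandit tasks.

## 1. Introduction

Model-based meta-reinforcement learning (meta-RL) saves real samples by training a policy on simulated trajectories. The simulator is a **meta-model**: it reads the history, infers the hidden task, and predicts the next observation.

Hiraoka et al. (2021) gave performance guarantees for this approach by regarding histories as the states of a Markov decision process (MDP). The coefficient of the model error in their bounds is quadratic in the horizon for **full rollouts** and linear for **one-step branched rollouts**. They use this comparison to justify short rollouts.

The reduction to an MDP discards the structure of meta-RL. A meta-model reads its own outputs as evidence about the task, so a small bias can permanently change the task that it believes it is simulating. On the other hand, the observed rewards constrain what it can believe about the value of that task. In this paper, we work out the balance between these two effects.

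We make three contributions. All assume that rewards appear in the history. None of the upper bounds depends on the number of tasks, observations or actions.

**(1) Fixed tasks.** For a policy that mixes in $D$ steps in each task, and a one-step KL error of $\epsilon^2$ along model rollouts, the discrepancy is at most $16\epsilon H\sqrt D\ln(eH/D)$. This is optimal up to a constant factor whenever it is below $H$ (Theorem 1).

**(2) Rarely redrawn tasks.** For bounded $D$, relative error $\epsilon$ and redraw rate at most $1/H$, the worst-case discrepancy is $\min\{H,\epsilon H+\epsilon^3H^2\}$ up to logarithmic factors (Theorem 2).

**(3) Planning.** For fixed tasks with bounded bias span, we bound the discrepancy and the planning loss through the Hellinger error on real data (Theorem 3). When the Bayes-optimal regret is bounded and $128/H^2\le\epsilon^2\le1/H$, the worst-case loss is $\Theta(\epsilon^2H^2\ln(e/(\epsilon^2H)))$. Under relative error $\epsilon\ge64/H$, a loss of order $\min\{H,\epsilon^2H^2\}$ still occurs (Theorem 4).

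## 2. Related work

The bounds of Janner et al. (2019) and Hiraoka et al. (2021) descend from the simulation lemma of Kearns and Singh (2002). Lobel and Parr (2024) give its optimal form for general MDPs.

For KL or Hellinger errors, the strongest general bounds that we know compare whole trajectories and scale with the variance of the return (Foster et al., 2024; Wang et al., 2024). In meta-RL this variance is of order $H^2$ whenever the tasks' average rewards differ by a constant. These techniques then give $\epsilon H^{3/2}$, which is vacuous beyond $H=\epsilon^{-2}$. Bounds linear in $H$ hold for uniformly ergodic chains (Mitrophanov, 2005), but a mixture of fixed tasks is not ergodic.

Simchowitz et al. (2021) study misspecified priors. Cai et al. (2024) bound the regret of Thompson sampling with an approximate sequence model. Frazier and Wang (2026) show that a constant bias accumulates without limit in a Gaussian predictive resampling scheme. Our lower bound in Theorem 1 uses a similar accumulation. The main content of that theorem is that no prior makes it faster.

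Our proofs bound the variation of a posterior-mean martingale, a quantity studied by Mertens and Zamir (1977) and, through entropy, by Neyman (2013). Other borrowed tools are credited where they are used.

## 3. Preliminaries

### 3.1 Meta-reinforcement learning

The observation and action sets are finite. A task $\tau$ is a transition kernel $p_\tau(o'\mid o,a)$. The reward $r_t=r(o_t,a_t,o_{t+1})\in[0,1]$ is a known function, so task-dependent rewards are treated as part of the observation.

The observation $o_0$ is fixed, and $\tau_0$ is drawn from an arbitrary prior $\nu$. After each transition, independently of everything else, the task is redrawn from $\nu$ with probability $\delta$. A policy $\pi$ acts on the history $h_t=(o_0,a_0,\dots,o_t)$.

We use a finite horizon $H\ge2$, which plays the role of $1/(1-\gamma)$. Throughout, $0<\epsilon\le1/2$, $D$ is an integer in $[1,H]$, and $c,C$ are positive absolute constants that may change between occurrences.

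### 3.2 Information inequalities

We write $d^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use $\mathrm{TV}\le d$, $d^2\le2\,\mathrm{TV}$, $\max(d^2,\mathrm{KL})\le\chi^2$, Pinsker's inequality, and the variational inequality

$$\mathbb E_QF\le \mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^F.\tag{1}$$

## 4. Formulating model errors and mixing

Let $p(o'\mid h,a)$ be the exact posterior predictive, and let $\hat p(o'\mid h,a)$ be the meta-model. The latter need not correspond to any prior. Given $\pi$, let $P$ and $Q$ be the laws of the history under $p$ and $\hat p$. The true return and the model return are

$$J(\pi)=\mathbb E_P\sum_{t<H}r_t,\qquad \hat J(\pi)=\mathbb E_Q\sum_{t<H}r_t .$$

**Definition 1 (Model errors).** The meta-model has

- *relative error* $\epsilon$ if $|\hat p(o'\mid h,a)-p(o'\mid h,a)|\le\epsilon\,p(o'\mid h,a)$ for all $o',a$ and all feasible $h$;
- *rollout error* $\epsilon$ for $\pi$ if $\mathbb E_Q\,\mathrm{KL}(\hat p(\cdot\mid h_t,a_t)\|p(\cdot\mid h_t,a_t))\le\epsilon^2$ for all $t$;
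- *data error* $\epsilon$ for $\pi$ if $\mathbb E_P\,d^2(\hat p(\cdot\mid h_t,a_t),p(\cdot\mid h_t,a_t))\le\epsilon^2$ for all $t$.

Relative error $\epsilon$ gives $\chi^2\le\epsilon^2$ at every history, so it implies the other two conditions for every policy. If all transition probabilities are at least $p_{\min}$, a uniform total variation error $\epsilon$ gives relative error $\epsilon/p_{\min}$. Data error is the Hellinger counterpart of the error used by Hiraoka et al.

**Assumption 1 (Mixing in each task).** For each $\tau$ there is a gain $g_\tau\in[0,1]$ such that, when $\pi$ is run in the fixed task $\tau$ from any history $h_t$,

$$\Big|\mathbb E\sum_{s=t}^{n-1}(r_s-g_\tau)\Big|\le D\qquad\text{for all }n>t .$$

For example, suppose that $\pi$ reads a window of $L$ steps, as in the algorithm of Hiraoka et al. If the window chain has mixing time at most $t_{\rm mix}$ in each task, then $D=O(L+t_{\rm mix})$.

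An optimized policy need not mix. For planning we therefore use a standard condition on the tasks alone.

**Assumption 2 (Bounded bias span).** For each $\tau$ there are $g_\tau\in[0,1]$ and a function $b_\tau$ with $\max b_\tau-\min b_\tau\le D$ such that

$$g_\tau+b_\tau(o)=\max_a\mathbb E_{o'\sim p_\tau(\cdot\mid o,a)}\big[r(o,a,o')+b_\tau(o')\big].$$

## 5. Performance guarantees

### 5.1 Performance guarantee for a fixed task

**Theorem 1.** *Let $\delta=0$.*

*(a) Under Assumption 1 and rollout error $\epsilon$,*

$$|\hat J(\pi)-J(\pi)|\le16\,\epsilon H\sqrt D\,\ln(eH/D).$$

*(b) For all $\epsilon,D,H$, there is a one-action instance satisfying these hypotheses with*

$$\hat J-J\ge cH\min\{1,\ \epsilon\sqrt D\ln(eH/D)\}.$$

*For $D=1$, its meta-model has relative error $\epsilon$.*

The proof is given in Appendix A.1. It compares the average simulated reward both with the current posterior mean of the gain and with the average of the earlier posterior means. Together, the two comparisons allow the bias to grow by only $O(\epsilon\sqrt D)$ each time the rollout doubles in length.

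The result transfers to discounted returns through $\sum_t\gamma^tr_t=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\sum_{t<n}r_t$. If the hypotheses hold at all times, the discounted discrepancy is $O\big(\frac{\epsilon\sqrt D}{1-\gamma}\ln\frac e{1-\gamma}\big)$.

### 5.2 Performance guarantee for rarely redrawn tasks

Hiraoka et al. allow the task to change within an episode. Even a very small probability of a change destroys the logarithmic bound.

**Theorem 2.** *(a) Let $\delta\le1/H$. Under Assumption 1 and relative error $\epsilon$,*

$$|\hat J(\pi)-J(\pi)|\le C\sqrt D\,(\epsilon H+\epsilon^3H^2)\ln^{3/2}H .$$

*(b) For all $\epsilon,H$, there is a one-action instance with Bernoulli tasks, $D=1$, $\delta=H^{-32}$ and relative error $\epsilon$ such that*

$$\hat J-J\ge cH\min\{1,\ \epsilon+\epsilon^3H/\ln H\}.$$

The proof is given in Appendices A.2 and A.3. The meta-model in (b) simply adds $\epsilon/4$ to the predicted success probability. Informally, after about $\epsilon^{-2}\ln H$ steps, the posterior explains the surplus successes by a change to a slightly better task. The bias is then added to the new prediction, and the process repeats. In the real environment, the task almost never changes.

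### 5.3 Performance guarantee for planning

Let $J^*_\tau$ be the optimal return when $\tau$ is known, and let $R(\pi)=\mathbb EJ^*_\tau-J(\pi)\in[0,H]$ be the Bayesian regret. Let $\pi^*$ maximize $J$ and $\hat\pi$ maximize $\hat J$, both over all history-dependent policies. Put $\varphi(x)=x\ln(eH/x)$, with $\varphi(0)=0$.

**Theorem 3.** *Let $\delta=0$, and let Assumption 2 hold.*

*(a) Suppose that the meta-model has data error $\epsilon$ for a data-collection policy $\pi_0$, and that $d(\pi(\cdot\mid h),\pi_0(\cdot\mid h))\le\epsilon_\pi$ for all $h$. Then*

$$|\hat J(\pi)-J(\pi)|\le C\epsilon H\Big(\sqrt D\ln H+\sqrt{\varphi(R(\pi))}\Big)+CH^2(\epsilon^2+\epsilon_\pi^2).$$

*(b) Suppose that $\epsilon^2H\le1$ and that the meta-model has data error $\epsilon$ for both $\pi^*$ and $\hat\pi$. Then*

$$J(\pi^*)-J(\hat\pi)\le C\epsilon H\Big(\sqrt D\ln H+\sqrt{\varphi(R(\pi^*))}\Big)+C\epsilon^2H^2\ln\frac e{\epsilon^2H}.$$

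**Theorem 4.** *There are instances with two fixed tasks, two actions and $R(\pi^*)=0$ that satisfy Assumption 2 with $D=1$ and have the following properties.*

*(a) If $128/H^2\le\epsilon^2\le1/H$, the data error is at most $\epsilon$ for every policy, and every $\hat\pi$ loses at least $c\,\epsilon^2H^2\ln(e/(\epsilon^2H))$.*

*(b) If $\epsilon H\ge64$, the relative error is at most $\epsilon$, and every $\hat\pi$ loses at least $c\min\{H,\epsilon^2H^2\}$.*

The proofs are given in Appendices A.4 and A.5. In both examples, the same action is optimal in both tasks. The planner nevertheless pays for information that it does not need, because biased evidence raises the simulated probability of being in the better task.

### 5.4 Comparison of the performance guarantees

Our setting differs from that of Hiraoka et al. in the error measure and in the observation of rewards. Neither change can be dropped.

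**Proposition 1.** *Consider two fixed tasks, each with one action and independent observations.*

*(a) A total variation error of $\epsilon$ at every history can give $\hat J-J\ge c\min\{H,\epsilon H^2\}$.*

*(b) Suppose that rewards are hidden and that each simulated history is scored by its posterior mean reward. For $\epsilon^2H\le1$, relative error $\epsilon$ can give $\hat J-J\ge c\,\epsilon H^{3/2}$.*

The proof is given in Appendix A.6.

Table 1 collects the results. The *trust horizon* is the largest $H$ up to which the worst-case error per step stays below a fixed small constant. The two entries $\epsilon^{-2}$ also use the general bound $O(\epsilon H^{3/2})$, which follows from Pinsker's inequality.

**Table 1.** Worst-case errors for $D=1$, capped at $H$. All rows after the first use relative error. A tilde hides logarithmic factors.

| Setting | Error | Trust horizon |
|---|---|---|
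| Total variation error | $\Theta(\epsilon H^2)$ | $\Theta(\epsilon^{-1})$ |
| Hidden rewards, $\epsilon^2H\le1$ | $\Theta(\epsilon H^{3/2})$ | $\Theta(\epsilon^{-2})$ |
| Planning, $\delta=0$, $R(\pi^*)=O(1)$, $\epsilon H\ge64$ | $\tilde\Theta(\epsilon^2H^2)$ | $\Theta(\epsilon^{-2})$ |
| Mixing policy, $\delta\le1/H$ | $\tilde\Theta(\epsilon H+\epsilon^3H^2)$ | $\tilde\Theta(\epsilon^{-3})$ |
| Mixing policy, $\delta=0$ | $\Theta(\epsilon H\ln H)$ | $e^{\Theta(1/\epsilon)}$ |

In the last row, the horizon dependence of full rollouts is within a logarithm of the linear dependence that Hiraoka et al. obtain for one-step branching.

## 6. Conclusion

With observed rewards and small relative errors, a meta-model can evaluate a fast-mixing policy on fixed tasks over an exponentially long horizon. Rare task redraws shorten this horizon to about $\epsilon^{-3}$, and unrestricted policy optimization shortens it to $\epsilon^{-2}$.

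Logarithmic gaps remain in Theorem 2, and between Theorems 3(b) and 4(b) under relative error. We have not treated redraw rates above $1/H$, or the number of samples needed to learn a model with the assumed accuracy.

## References

- M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- T. Cai, H. Namkoong, D. Russo, and K. W. Zhang. Active exploration via autoregressive generation of missing data. arXiv:2405.19466, 2024.
- D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In *Proc. NeurIPS*, 2024.
- D. T. Frazier and H. Wang. Concentration and calibration in predictive Bayesian inference. arXiv:2605.00455, 2026.
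- T. Hiraoka, T. Imagawa, V. Tangkaratt, T. Osa, T. Onishi, and Y. Tsuruoka. Meta-model-based meta-policy optimization. In *Proc. ACML*, 2021. arXiv:2006.02608.
- M. Janner, J. Fu, M. Zhang, and S. Levine. When to trust your model: Model-based policy optimization. In *Proc. NeurIPS*, 2019.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel J. Math.*, 1977.
- A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab.*, 2005.
- A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.*, 2013.
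- M. Simchowitz et al. Bayesian decision-making under misspecified priors with applications to meta-learning. In *Proc. NeurIPS*, 2021.
- Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

## Appendix A

Unmarked expectations and $L^2$ norms $\|\cdot\|$ refer to the true joint law of tasks and histories. We write

$$g_t=g_{\tau_t},\qquad m_t=\mathbb E[g_t\mid h_t],\qquad\mu_t=\mathbb E_Qm_t-\mathbb E_Pm_t .$$

Thus $m_t$ is always the *true* posterior mean, even when it is evaluated on a simulated history.

### A.1 Proof of Theorem 1

We first introduce a transportation lemma. Its last step is the argument of Bobkov and Götze (1999).

**Lemma 1.** *Let $(\mathcal F_t)$ be a filtration, and let $x_t$ be $\mathcal F_{t+1}$-measurable with $|x_t|\le1$. Suppose that $|\mathbb E[\sum_{s=t}^{n-1}x_s\mid\mathcal F_t]|\le D$ for all $t<n$. Then $X=\sum_{t<n}x_t$ satisfies*

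$$\ln\mathbb Ee^{\lambda(X-\mathbb EX)}\le\tfrac{27}2\lambda^2Dn\qquad(\lambda\in\mathbb R).$$

*Consequently, any law $Q'$ whose KL divergence from the true law is at most $n\epsilon^2$ has $|\mathbb E_{Q'}X-\mathbb EX|\le8n\epsilon\sqrt D$.*

*Proof.* If $n<D$, Hoeffding's lemma and $|X|\le n$ give the first claim.

Otherwise, let $M_t=\mathbb E[X\mid\mathcal F_t]$. It is within $D$ of $\sum_{s<t}x_s$. Hence the martingale $\mathbb EX,M_0,M_D,M_{2D},\dots,M_n$ has at most $3n/D$ increments, each bounded by $3D$. Apply Hoeffding's lemma to each increment.

For the second claim, use (1) with $F=\lambda(X-\mathbb EX)$ and optimize $\lambda$. This gives the bound $\sqrt{54}\,n\epsilon\sqrt D$. ∎

**Proof of (a).** Put $\eta=\epsilon\sqrt D$ and $e_n=(\mathbb E_Q-\mathbb E_P)\sum_{t<n}r_t$. By the chain rule, the laws of $h_n$ satisfy $\mathrm{KL}(Q\|P)\le n\epsilon^2$.

First apply Lemma 1 to $x_t=r_t-g_\tau$ with $\mathcal F_t=\sigma(\tau,h_t)$. Let $Q'$ draw $h_n$ from $Q$ and then draw $\tau$ from the true posterior given $h_n$. The second draw adds no KL divergence, and $\mathbb E_{Q'}g_\tau=\mathbb E_Qm_n$. Therefore

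$$|e_n-n\mu_n|\le8n\eta.\tag{2}$$

Next apply Lemma 1 to $x_t=r_t-m_t$ with $\mathcal F_t=\sigma(h_t)$. Its hypothesis holds because $\mathbb E[m_s\mid h_t]=\mathbb E[g_\tau\mid h_t]$ for $s\ge t$. With $\bar\mu_n=\frac1n\sum_{t<n}\mu_t$, we obtain

$$|e_n-n\bar\mu_n|\le8n\eta.\tag{3}$$

Combining (2) and (3),

$$|\bar\mu_{n+1}-\bar\mu_n|=\frac{|\mu_n-\bar\mu_n|}{n+1}\le\frac{16\eta}{n+1}.$$

Pinsker's inequality gives $|\mu_t|\le\eta$ and $|e_t|\le t\eta$ for $t\le D$. Hence $|\bar\mu_H|\le\eta+16\eta\ln(H/D)$. Equation (3) with $n=H$ completes the proof. ∎

**Proof of (b).** The task $\theta$ is uniform on $[0,1]$. An observation consists of a bit and a flag, and the reward is the bit. With probability $1/D$, the next bit is a fresh Bernoulli$(\theta)$ draw and the flag is raised. Otherwise the old bit is repeated. Assumption 1 holds with $g_\theta=\theta$, since $\sum_{k\ge1}(1-1/D)^k\le D$.

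After $j$ fresh bits $X_1,\dots,X_j$, the posterior mean is $f_j=(1+\sum_{i\le j}X_i)/(j+2)$. Put

$$\psi_j=f_j(1-f_j),\qquad\eta=\min\{\epsilon\sqrt D,\ 1/\ln(eH/D)\}.$$

The meta-model makes the next fresh bit equal to one with probability $f_j+\eta\psi_j$, and is otherwise exact. Its one-step $\chi^2$ error is $\eta^2\psi_j/D\le\epsilon^2$, and its relative error is at most $\eta$.

We have $f_{j+1}=f_j+(X_{j+1}-f_j)/(j+3)$. Under $Q$, the variable $X_{j+1}-f_j$ has conditional mean $\eta\psi_j$ and conditional second moment at most $2\psi_j$. It follows that

$$\mathbb E_QX_k-\tfrac12\ge\eta\sum_{j<k}\frac{\mathbb E_Q\psi_j}{j+3},\qquad
\mathbb E_Q\psi_{j+1}\ge\Big(1-\frac\eta{j+3}-\frac2{(j+3)^2}\Big)\mathbb E_Q\psi_j .$$

Let $k_0=\max\{1,\lfloor H/(2D)\rfloor\}$. Since $1-x\ge e^{-2x}$ on $[0,5/9]$ and $\eta\ln(ek_0)\le1$, we get $\mathbb E_Q\psi_j\ge e^{-4}/4$ for $j\le k_0$. Thus every fresh bit has nonnegative bias, and those with index at least $k_0$ have bias at least $c\eta\ln(eH/D)$.

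Under both laws, the flags are independent of the sequence of fresh bits. After at least $H/2$ steps, at least $k_0$ flags have been raised with probability at least $1/3$. For $H\ge2D$, this holds because a binomial median is at least the integer part of the mean. For $H<2D$, the probability is at least $1-e^{-1/2}$. Summing the biases of the rewards proves the claim. ∎

### A.2 Proof of Theorem 2(a)

Define

$$\zeta_t=m_{t+1}-\mathbb E[m_{t+1}\mid h_t],\qquad y_t=\mathbb E\big[|\zeta_t|\,\big|\,h_t\big],\qquad\Gamma=\sum_{t<H}y_t .$$

**Lemma 2.** *Under Assumption 1 and $\delta\le1/H$, every feasible $h_s$ satisfies*

$$\mathbb E\Big[\sum_{t=s}^{H-1}y_t\,\Big|\,h_s\Big]\le\Lambda:=C\sqrt D\ln^{3/2}H .$$

*Proof.* The argument uses neither the initial history nor the law of the initial task, so we take $s=0$.

*Step 1: tracking the gain.* Condition on the path of tasks, and put $\rho(k)=C\sqrt{D\ln H/k}$. On an interval of length $k$ with a constant task, the expected sum of $r_t-g_t$ is at most $\min(D,k)\le\sqrt{Dk}$ in absolute value. By Lemma 1 and a union bound, the following event has probability at least $1-1/H$: on every such interval, the average reward is within $\rho(k)$ of the gain.

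We now use the estimator of Lepski (1990). At time $t$, form the intervals of radius $\rho(j)$ around the averages of the last $j$ rewards, for $j=1,\dots,t$. Take the longest initial run of these intervals that has a common point in $[0,1]$, and let $\hat g_t$ be such a point. Set $\hat g_0=0$.

On the event above, if $\tau_{t-k}=\dots=\tau_t$ with $k\ge1$, then $|\hat g_t-g_t|\le2\rho(k)$. Each segment between redraws therefore contributes at most $CD\ln^2H$ to the total squared error. The expected number of segments is at most two, and the complementary event contributes at most one. Since $m_t$ minimizes mean squared error,

$$\sum_{t<H}\mathbb E(g_t-m_t)^2\le CD\ln^2H.\tag{4}$$

*Step 2: from tracking to variation.* Let $\sigma_t=\operatorname{sgn}\zeta_t-\mathbb E[\operatorname{sgn}\zeta_t\mid h_t]$. It is $h_{t+1}$-measurable and has conditional mean zero. Since redraws are independent,

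$$\mathbb Ey_t=\mathbb E\sigma_tm_{t+1}=\mathbb E\sigma_tg_{t+1}=(1-\delta)\,\mathbb E\sigma_t(g_t-m_t).\tag{5}$$

For a deterministic sequence $x$ and $\lambda>0$, put

$$F(x)=\sum_{t<H}\Big[\lambda\sigma_t(x_t-m_t)-\tfrac{\lambda^2}2(x_t-m_t)^2\Big].$$

Given $h_t$, the variable $\sigma_t$ lies in an interval of length two. Hoeffding's lemma therefore gives $\mathbb Ee^{F(x)}\le1$.

Let $\tilde g$ be the sequence $(g_t)$ rounded to multiples of $1/H$, and let $w$ be its probability mass function. The sequence is determined by the redraw times and one rounded value per segment, so its entropy is at most $C\ln H$. Moreover,

$$\mathbb E\big[w(\tilde g)e^{F(\tilde g)}\big]\le\sum_xw(x)\,\mathbb Ee^{F(x)}\le1 .$$

Jensen's inequality gives $\mathbb EF(\tilde g)\le C\ln H$. Together with (4) and (5),

$$\mathbb E\Gamma\le2+C\lambda^{-1}\ln H+C\lambda D\ln^2H .$$

Choose $\lambda=(D\ln H)^{-1/2}$. ∎

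We now prove the theorem. Expand $\Gamma^k$ over ordered indices and apply Lemma 2 repeatedly. This gives $\mathbb E\Gamma^k\le k!\Lambda^k$, and hence $\mathbb Ee^{\Gamma/(2\Lambda)}\le2$ (Khasminskii's argument). By (1),

$$\mathbb E_Q\Gamma\le2\Lambda(1+\epsilon^2H).$$

Since $\mathbb E[m_{t+1}\mid h_t]=(1-\delta)m_t+\delta m_0$, we have $\mu_{t+1}=(1-\delta)\mu_t+\mathbb E_Q\zeta_t$. The relative error bound gives $|\mathbb E_Q[\zeta_t\mid h_t]|\le\epsilon y_t$. Thus

$$|\mu_t|\le2\epsilon\Lambda(1+\epsilon^2H)\qquad(t\le H).$$

Finally, split any future interval at the redraw times and apply Assumption 1 to each piece. This shows that $x_t=r_t-m_t$ satisfies the hypothesis of Lemma 1 with $D(1+\delta H)\le2D$ in place of $D$. Therefore $|\hat J-J-\sum_{t<H}\mu_t|\le8H\epsilon\sqrt{2D}$, and the claim follows. ∎

### A.3 Proof of Theorem 2(b)

Put $\beta=\epsilon/4$ and $\delta=H^{-32}$. If $\beta<1/H$, a single fair coin with model bias $\beta$ proves the claim. Assume from now on that $\beta\ge1/H$.

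The tasks are coins whose means lie on the grid

$$\Theta=\{1/4+j\beta/4:j\ge0\}\cap[1/4,3/4].$$

The grid has at most $3H$ points. Each $\theta\ne1/4$ has prior mass $\delta$, and $1/4$ has the remaining mass. The reward is the outcome $X_t$. The meta-model predicts success with probability $q_t=m_t+\beta$, so its relative error is at most $\epsilon$.

Let $w_t$ be the posterior of $\tau_t$, let $v_t$ be its variance, and put $\psi_t=m_t(1-m_t)\in[3/16,1/4]$. With $L_\theta=1+(\theta-m_t)(X_t-m_t)/\psi_t$, Bayes' rule gives

$$w_{t+1}(\theta)=(1-\delta)w_t(\theta)L_\theta+\delta\nu(\theta),\tag{6}$$

$$m_{t+1}-m_t=(1-\delta)\frac{v_t}{\psi_t}\big[(X_t-q_t)+\beta\big]+\delta(m_0-m_t).\tag{7}$$

*Step 1: the posterior stays narrow.* Write $x=\theta-m_t$. Under the true predictive, $\sqrt{L_\theta}$ has mean at most $1-x^2/2$, because $\mathrm{TV}\le d$. Its two possible values differ by at most $|x|/\psi_t\le6|x|$. Hence

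$$\mathbb E_Q\big[\sqrt{L_\theta}\mid h_t\big]\le1-x^2/2+6\beta|x|\le1-x^2/4+36\beta^2 .$$

Call a pair $\theta,\theta'$ *distant* if $|\theta-\theta'|\ge24\beta$. For such a pair, the arithmetic–geometric mean inequality gives

$$\mathbb E_Q\big[(L_\theta L_{\theta'})^{1/4}\mid h_t\big]\le1-(\theta-\theta')^2/16+36\beta^2\le1 .$$

Let $U_t=(w_t(\theta)w_t(\theta'))^{1/4}$. By (6) and $w_t(\theta)L_\theta\le1$,

$$U_{t+1}\le U_t(L_\theta L_{\theta'})^{1/4}+(3\delta)^{1/4}.$$

Also $U_0\le\delta^{1/4}$. Thus $\mathbb E_QU_t\le2H\delta^{1/4}$ for $t<H$.

In the identity $v_t=\frac12\sum_{\theta,\theta'}(\theta-\theta')^2w_t(\theta)w_t(\theta')$, let $z_t$ be the contribution of the distant pairs. There are at most $9H^2$ pairs, so

$$v_t\le288\beta^2+z_t,\qquad\mathbb E_Qz_t\le18H^{-5}.\tag{8}$$

*Step 2: the posterior cannot stay in place.* Let $\ell=\lceil128\ln H/\beta^2\rceil$, and suppose for now that $H\ge4\ell$. Consider a block of $\ell$ steps that starts at a history $h_s$ with $m_s\le1/2$. Choose $\theta\in\Theta$ within $\beta/8$ of $m_s+\beta$. Let $T$ be the first time $t\ge s$ with $|m_t-m_s|\ge\beta/4$, capped at $s+\ell$.

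For $s\le t<T$ we have $|q_t-\theta|\le3\beta/8$. Writing $\mathrm{kl}$ for the Bernoulli divergence,

$$\mathbb E_Q[\ln L_\theta\mid h_t]=\mathrm{kl}(q_t\|m_t)-\mathrm{kl}(q_t\|\theta)\ge2\beta^2-\tfrac{16}3\big(\tfrac{3\beta}8\big)^2=\tfrac54\beta^2 .$$

By (6), $\ln w_t(\theta)$ has drift at least $\frac54\beta^2-2\delta\ge\beta^2$ before $T$. It always lies in $[2\ln\delta,0]$. Optional stopping gives

$$\mathbb E_Q[T-s\mid h_s]\le64\ln H/\beta^2\le\ell/2 .$$

So, with conditional probability at least $1/2$, the mean moves by at least $\beta/4$ within the block.

*Step 3: movement forces upward drift.* Let $B=\sum_{t=s}^{s+\ell-1}\mathbb E_Qv_t$. The last term of (7) contributes at most $\delta H\le\beta/20$ over the block. A move of $\beta/4$ therefore requires either the martingale part or the bias part of (7) to reach $\beta/10$.

The martingale increments have conditional variance at most $8v_t^2$, and the bias increments lie in $[0,6\beta v_t]$. By Kolmogorov's and Markov's inequalities, the probability of a move is at most

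$$800\beta^{-2}\sum_{t=s}^{s+\ell-1}\mathbb E_Qv_t^2+60B\le CB+14400H^{-2}\le CB+\tfrac18 .$$

The first inequality uses (8) through $v_t^2\le288\beta^2v_t+z_t$. The second holds because $H\ge4\ell>20000$. By Step 2, $Q(m_s\le1/2)\ge1/2$ now implies $B\ge c$.

Put $u_t=\mathbb E_Qm_t-1/4\ge0$. By (7),

$$u_{t+1}-u_t\ge2\beta\,\mathbb E_Qv_t-\delta .$$

The first half of the horizon contains at least $H/(4\ell)$ disjoint blocks. Either one of them starts with $Q(m_s>1/2)>1/2$, so that $u_s\ge1/8$, or all of them have $B\ge c$. In both cases,

$$u_t\ge\min\{1/8,\ c\beta H/\ell\}-\delta H\qquad(t\ge H/2).\tag{9}$$

At step $t$, the model's mean reward is $1/4+u_t+\beta$, and the true mean reward is at most $1/4+3H\delta$. Since $4H\delta\le\beta/2$, (9) proves the claim when $H\ge4\ell$.

When $H<4\ell$, we have $\epsilon^3H/\ln H\le C\epsilon$. The bound $\hat J-J\ge\beta H/2$, which uses only $u_t\ge0$, then suffices. ∎

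### A.4 Proof of Theorem 3

Let

$$G=\sum_{t<H}r_t,\qquad M_t=\mathbb E[G\mid h_t],\qquad S=\sum_{t<H}\|M_{t+1}-M_t\|.$$

The next lemma is a stepwise form of the Hellinger change-of-measure bounds used by Foster et al. (2024) and Wang et al. (2024).

**Lemma 3.** *Under the error hypotheses of Theorem 3(a), $|\hat J-J|\le16\epsilon S+48H^2(\epsilon^2+\epsilon_\pi^2)$.*

*Proof.* Let $P_0$ be the true law under $\pi_0$. Grow the tree of histories one action or observation at a time. Stop at the first node where $Q>4P$ or $P>4P_0$, or else at $h_H$. Internal nodes satisfy $Q\le4P\le16P_0$.

For two laws $P_1,P_2$ on this tree, telescoping gives

$$\sum_{\rm leaves}\big(\sqrt{P_1}-\sqrt{P_2}\big)^2=\sum_{\rm internal}\sqrt{P_1P_2}\;d^2,$$

where $d$ compares their one-step kernels at the node. This sum is at most $8H\epsilon^2$ for $(Q,P)$ and at most $H\epsilon_\pi^2$ for $(P,P_0)$.

A leaf with $Q>4P$ has $Q\le4(\sqrt Q-\sqrt P)^2$. Any other early leaf has $Q\le4P\le16(\sqrt P-\sqrt{P_0})^2$. Thus early stopping has $Q$-probability at most $32H(\epsilon^2+\epsilon_\pi^2)$.

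Let $M\in[0,H]$ be the true conditional mean of $G$ at a node. Define it arbitrarily at null nodes, except that $M=G$ at complete histories. Replacing $G$ by $M$ at the leaf changes its $Q$-mean by at most $32H^2(\epsilon^2+\epsilon_\pi^2)$.

The $Q$-mean of $M$ at the leaf, minus $J$, is the sum of $Q(h,a)\,(\hat p-p)M$ over internal nodes $(h,a)$. Write $\hat p-p=2\sqrt p(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$ and center $M$ at its $p$-mean. Then

$$|(\hat p-p)M|\le2d\sqrt{\operatorname{Var}_pM}+Hd^2 .$$

Apply Cauchy–Schwarz at each time, using $Q\le16P_0$ for $d^2$ and $Q\le4P$ for the variance. The sum is at most $16\epsilon S+16\epsilon^2H^2$. ∎

**Lemma 4.** *Under Assumption 2 and $\delta=0$, $S\le CH\big(\sqrt D\ln H+\sqrt{\varphi(R(\pi))}\big)$.*

*Proof.* Let $\mathbb E_t$ condition on $(\tau,h_t,a_t)$, and write $b_t=b_\tau(o_t)$. Define

$$\Delta_t=g_\tau+b_t-\mathbb E_t[r_t+b_{t+1}]\ge0,\qquad\xi_t=r_t+b_{t+1}-\mathbb E_t[r_t+b_{t+1}].$$

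Then

$$Y_n:=ng_\tau-\sum_{t<n}r_t=\sum_{t<n}\Delta_t+Z_n,\qquad Z_n=b_n-b_0-\sum_{t<n}\xi_t .$$

The policy with all $\Delta_t=0$ shows that $J_\tau^*\ge Hg_\tau-D$. Hence $W=\min\{H,\sum_{t<H}\Delta_t\}$ has mean $\bar W\le R(\pi)+2D$.

We bound $Z_n$ by a total-variance argument, as in Azar et al. (2013). Let $f_t=\max b_\tau-b_t\in[0,D]$. Since $\mathbb E_tf_{t+1}\ge(f_t-1)_+$,

$$\operatorname{Var}_tf_{t+1}\le\mathbb E_tf_{t+1}^2-f_t^2+2D .$$

Summing gives $\|Z_n\|\le D+\sqrt n+\sqrt{D^2+2Dn}$.

For $n\ge D$, use $|Y_n|\le\min(n,W)+|Z_n|$. For $n<D$, use $|Y_n|\le n$. In both cases, for $n\le H$,

$$\|Y_n\|/\sqrt n\le\alpha_n+C\sqrt D,\qquad\alpha_n^2:=\mathbb E\min(n,W)^2/n\le\min(n,\bar W).\tag{10}$$

The average of the first $n$ rewards is an $h_n$-measurable estimator of $g_\tau$ with error $Y_n/n$. By orthogonality of martingale increments,

$$\sum_{n\le t<\min(2n,H)}\|m_{t+1}-m_t\|\le\sqrt n\,\|g_\tau-m_n\|\le\|Y_n\|/\sqrt n .\tag{11}$$

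We sum (11) over the powers of two $n\le H$. Pointwise, $\sum_n\min(n,W)^2/n\le4W$, so $\sum_n\alpha_n^2\le4\bar W$. The scales $n\le\bar W$ contribute at most $C\sqrt{\bar W}$ to $\sum_n\alpha_n$. There are at most $C\ln(eH/\bar W)$ other scales. Cauchy–Schwarz gives $\sum_n\alpha_n\le C\sqrt{\varphi(\bar W)}$.

Since $G=Hg_\tau-Y_H$, equations (10) and (11) yield

$$S\le H\sum_{t<H}\|m_{t+1}-m_t\|+\sqrt H\,\|Y_H\|\le CH\Big(\sqrt D\ln H+\sqrt{\varphi(\bar W)}\Big).$$

Finally, $\varphi$ is increasing and subadditive on $[0,H]$, so $\varphi(\bar W)\le\varphi(R(\pi))+2D\ln(eH)$. ∎

Lemmas 3 and 4 prove (a).

For (b), let $x=J(\pi^*)-J(\hat\pi)$, so that $R(\hat\pi)=R(\pi^*)+x$. Apply (a) to both policies with $\pi_0=\pi$, and use $\hat J(\hat\pi)\ge\hat J(\pi^*)$. This gives $x\le B+C\epsilon H\sqrt{\varphi(x)}$, where

$$B=C\epsilon H\Big(\sqrt D\ln H+\sqrt{\varphi(R(\pi^*))}\Big)+C\epsilon^2H^2 .$$

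If $x>\max(2B,\epsilon^2H^2)$, then

$$x\le4C^2\epsilon^2H^2\ln\frac{eH}x\le4C^2\epsilon^2H^2\ln\frac e{\epsilon^2H}.\qquad∎$$

### A.5 Proof of Theorem 4

The tasks $+$ and $-$ are equally likely. The action *work* pays $1$ in task $+$ and $1/2$ in task $-$, and so reveals the task. The action *probe* pays zero and emits a signal. Always working is optimal in both tasks, so $R(\pi^*)=0$ and Assumption 2 holds with $b_\tau=0$. Every real probe costs at least $1/2$. The meta-model errs only on probes.

Let $f<1$ be the current posterior probability of $+$, and suppose that $k\ge H/2+1$ steps remain. Suppose that, in the model, a probe raises the expected posterior by $\alpha\ge4/H$. Working now has optimal model value $k(1+f)/2$. Probing once and then working has model value $(k-1)(1+f+\alpha)/2$. The second is strictly larger, because $(k-1)\alpha\ge2>1+f$. Hence every $\hat\pi$ probes at each such history that it reaches with positive model probability.

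**Proof of (a).** Put $n_0=\epsilon^2H^2/128\in[1,H/128]$, and include a clock in the observation. A probe at time $t$ reveals the task with probability $1/(t+n_0+1)$, and otherwise shows a blank.

At unrevealed histories with $t+n_0+1\le H/8$, the meta-model moves probability $4/H$ from the outcome $-$ to the outcome $+$. This is possible because both outcomes have probability at least $4/H$. Elsewhere the meta-model is exact.

The $\chi^2$ error at such a history is $64(t+n_0+1)/H^2$. Under any policy, the task is still unrevealed at time $t$ with probability at most $n_0/(t+n_0)$. The squared data error is therefore at most $128n_0/H^2=\epsilon^2$.

Here $\alpha=4/H$, so $\hat\pi$ probes at all these histories. Its expected number of real probes is at least

$$\sum_{0\le t\le H/8-n_0-1}\frac{n_0}{t+n_0}\ge n_0\ln\frac H{16n_0}=n_0\ln\frac8{\epsilon^2H}.\qquad∎$$

**Proof of (b).** Put $\kappa=32/(\epsilon H)\le1/2$. In task $\pm$, a probe emits a Bernoulli$((1\pm\kappa)/2)$ bit. Let $q\in[1/4,3/4]$ be the true predictive probability of a one. The meta-model uses $q+\epsilon/4$, so its relative error is at most $\epsilon$.

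By Bayes' rule, a one raises $f$ by $\kappa f(1-f)/q$, and a zero lowers it by $\kappa f(1-f)/(1-q)$. Both changes are at most $\kappa$. The drift in the model is

$$\alpha=\frac{\epsilon\kappa f(1-f)}{4q(1-q)}\in\big[\epsilon\kappa f(1-f),\ \epsilon\kappa/3\big].\tag{12}$$

For $f\in[1/4,3/4]$, this is at least $6/H$. Thus $\hat\pi$ keeps probing while $f$ stays in this interval and $t\le H/2-1$.

In the real environment, $f$ is a martingale started at $1/2$. By Kolmogorov's inequality, it leaves the interval within $n$ probes with probability at most $16n\kappa^2$. With probability at least $1/2$, the policy therefore makes at least $\min\{H/2-1,\ 1/(32\kappa^2)\}$ probes. ∎

### A.6 Proof of Proposition 1

**Proof of (a).** The two tasks are equally likely coins with means $0$ and $1/2$, and the reward is the outcome. The meta-model outputs a one with probability $\epsilon$, and otherwise samples from the true predictive.

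The quantity $1/2-m_t$ has true mean $1/4$ and vanishes unless the history consists of zeros. The meta-model multiplies the probability of that history by $(1-\epsilon)^t$. Since $\mathbb E_Qr_t\ge\mathbb E_Qm_t$,

$$\hat J-J\ge\tfrac14\sum_{t<H}\big(1-(1-\epsilon)^t\big)\ge c\min\{H,\epsilon H^2\}.\qquad∎$$

**Proof of (b).** Use the probe and the meta-model from the proof of Theorem 4(b), with $\kappa=1/(4\sqrt H)$ and no other action. Let the hidden reward be $\mathbf 1\{\tau=+\}$, so that the history $h_t$ is scored by its posterior $f_t$.

Split $f_t-1/2$ into its martingale and drift parts under $Q$. By (12) and $\epsilon^2H\le1$, its $L^2(Q)$ norm is at most $\kappa\sqrt H+\epsilon\kappa H/3\le1/3$. Hence $\mathbb E_Qf_t(1-f_t)\ge1/8$.

Using (12) again gives $\mathbb E_Qf_t-1/2\ge\epsilon\kappa t/8$. Summing over $t<H$ gives $\hat J-J\ge c\,\epsilon H^{3/2}$. ∎
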